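# A short proof of the generic implicit function theorem for nonlinear time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider finitely many meromorphic functions of a state and its delays, with differentials independent over the ring of delay operators. A theorem of Chen, Ghanes and Barbot, built on a result of Califano and Moog, gives equivalent conditions for these functions to be part of a bicausal change of coordinates. This note gives a short, self-contained proof of the whole theorem. The missing coordinates are chosen so that no exchange lowers a certain degree, and a substitution of constants shows that any such choice works. No Lie brackets, Frobenius theorem or Smith form are used. As in the original theorem, singularities are excluded: the new coordinates are analytic on an open dense set and their inverse is local.

**Index Terms**—time-delay systems, bicausal coordinates, basis completion, implicit function theorem, skew polynomial rings

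## I. Introduction

Consider the following function, adapted from [1]:
$$\lambda=x_1(t)x_2(t-1)+x_1(t-1)x_2(t)x_2(t-2).\tag{1}$$
With $z(t)=x_1(t)x_2(t-1)$ we have
$$x_2(t)=\frac{\lambda(t)-z(t)}{z(t-1)},\qquad x_1(t)=\frac{z(t)}{x_2(t-1)}.$$
So the state is recovered from finitely many present and past values of $(\lambda,z)$, and this pair is a bicausal change of coordinates. Solving delayed equations $\lambda=0$ for part of the state leads to the question of when such a complement $z$ exists.

The question is usually studied with the modules of one-forms introduced in [2]. Márquez-Martínez and Moog [3] determined when given one-forms can be completed to a basis. The harder problem is to make the added forms exact. Califano and Moog solved it for one missing coordinate in [4] and in general in [5, Theorem 2]. Chen, Ghanes and Barbot [1, Theorem 1] added two equivalent conditions and deduced an implicit function theorem, using the integrability results of [6] when the equations are dependent.

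We know of two earlier routes to the exact completion. The proof in [5] argues by contradiction with extended Lie brackets (see the account in [1, Remark 3]). The algorithm in [1, Section IV] treats the functions one at a time and integrates a Pfaffian equation at each reduction of degree; as stated, it can fail (Example 1 below). The other equivalences in [1] rely on the normal forms and the completion theorem of [3].

Our proof treats all the functions at once and integrates nothing. We give each function a weight, namely the degree of its differential modulo $\mathrm d\lambda$, and choose coordinates whose weights cannot be lowered. Setting the present values of these coordinates equal to constants turns any function into the delay of a function of smaller weight, so the state is recovered in finitely many steps. Besides elementary calculus of analytic maps, we use only two textbook facts about principal ideal domains.

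The ingredients have antecedents. Choosing a basis of least degree is classical for polynomial matrices [7]. For flat discrete-time systems, Kolar, Schöberl and Diwold [8, proof of Theorem 6] substitute constants into a shift identity to obtain vector fields, which they then straighten. Our descent step is an analogue, for functions, of one step in the sequence of codistributions of [9]. Since we work with functions throughout, there is no integrability to prove.

Section II fixes the notation. Section III states the results and proves their algebraic parts. Section IV contains the exchange argument and examples, and Section V concludes.

## II. Notations and Preliminaries

The state is $x\in\mathbb R^n$, and the notation is close to that of [1].

| Symbol | Meaning |
|---|---|
| $x(\pm j)$ | $x(t\pm j)$, treated as independent variables |
| $\mathbf x_{[i,j]}$, $\mathbf x_{[j]}$ | $(x(-i),\dots,x(-j))$ and $\mathbf x_{[0,j]}$ |
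| $\mathcal K$ | the field of meromorphic functions of finitely many $x(-j)$, $j\ge0$ |
| $\mathcal K^*$ | the same field with forward shifts allowed |
| $\delta$ | the delay operator on functions and one-forms |
| $\mathcal K(\delta]$, $\mathcal K^*(\delta]$ | the rings of polynomials $\sum_j\alpha^j\delta^j$, with $\delta\alpha=\alpha(-1)\delta$ |
| $\deg$ | the highest power of $\delta$ in a matrix, with $\deg 0=-1$ |
| $\partial y/\partial x$ | the Jacobian with respect to the undelayed variables only |

We identify the one-form $\sum_j\alpha^j\,\mathrm dx(-j)$ with the row $\sum_j\alpha^j\delta^j$. The one-forms then make up the left module $\mathcal M=\mathcal K^{1\times n}(\delta]$, and they can be multiplied on the right by matrices. A square matrix is *unimodular* if it has a two-sided polynomial inverse.

Division with remainder shows that the left ideals of $\mathcal K(\delta]$, and both the left and the right ideals of $\mathcal K^*(\delta]$, are principal. We use two standard consequences [10].

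- **(R1)** Every submodule of a free left $\mathcal K(\delta]$-module is free.
- **(R2)** The domain $\mathcal K^*(\delta]$ is Noetherian on both sides. It has a skew field of fractions $\mathcal Q$, in which denominators can be cleared on either side.

**Definition 1.** A submodule $\mathcal L\subseteq\mathcal M$ is *closed* if $\alpha\omega\in\mathcal L$, with $0\neq\alpha\in\mathcal K(\delta]$ and $\omega\in\mathcal M$, implies $\omega\in\mathcal L$. Its *right-annihilator* is the right module of columns $\tau$ over $\mathcal K^*(\delta]$ with $\mathcal L\tau=0$. The annihilator is *causal* if it is generated by columns over $\mathcal K(\delta]$. Condition **(C)** means that $\mathcal L$ is closed and has a causal right-annihilator.

A *point* is a sequence $a=(a_0,a_1,\dots)$ of values of $x,x(-1),\dots$. We put $\sigma a=(a_1,a_2,\dots)$, so that $(\delta f)(a)=f(\sigma a)$. *Generic* means on an open dense set that involves finitely many variables.

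In [1], singularities are disregarded, and the local functions given by the Poincaré and Frobenius theorems serve as coordinates. We make this convention explicit: **new coordinates, and the coefficients of matrices attached to them, need only be generically analytic, and identities involving them are generic.**

**Definition 2.** A tuple $y$ of $n$ functions of $x$ and its delays is a *bicausal change of coordinates* if the matrix $\Theta$ in $\mathrm dy=\Theta\,\mathrm dx$ is unimodular.

This is the criterion used in [1]. By the rank theorem, the relation $\mathrm dx=\Theta^{-1}\mathrm dy$ makes $x$ a function of $y$ and finitely many of its delays near each generic point.

If $\partial y/\partial x$ is invertible at $a,\sigma a,\dots,\sigma^ma$, then
$$\text{the covectors }\ \mathrm dy_i(-j),\ \ 1\le i\le n,\ \ 0\le j\le m,\ \text{ are independent at }a,\tag{2}$$
because their coefficients on $\mathrm dx,\dots,\mathrm dx(-m)$ form an invertible block triangular matrix.

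Consequently, $y$ is bicausal as soon as $\mathrm dx=B\,\mathrm dy$ for some polynomial matrix $B$. Indeed, the terms of degree zero in $B\Theta=\mathrm I_n$ show that $\partial y/\partial x$ is generically invertible. Then $(\Theta B-\mathrm I_n)\,\mathrm dy=0$ and (2) give $\Theta B=\mathrm I_n$.

## III. Bicausal Completion and the Implicit Function Theorem

The following is Theorem 1 of [1], together with a bound on the delays that comes from our proof.

**Theorem 1.** *Let $\lambda=\lambda(\mathbf x_{[r]})\in\mathcal K^p$, $1\le p\le n$, and write $\mathrm d\lambda=L\,\mathrm dx$. Suppose that $\mathrm d\lambda_1,\dots,\mathrm d\lambda_p$ are independent over $\mathcal K(\delta]$, that is, the module $\mathcal L$ they generate has dimension $p$. With new coordinates understood generically, the following are equivalent.*

*(i) Condition* **(C)** *holds for $\mathcal L$.*

*(ii) There is a tuple $\theta$ of $n-p$ functions such that $\mathrm d\lambda$ and $\mathrm d\theta$ generate the same module as $\mathrm dx$; equivalently, $(\lambda,\theta)$ is a bicausal change of coordinates.*

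*(iii) $LL^\dagger=\mathrm I_p$ for some $L^\dagger\in\mathcal K^{n\times p}(\delta]$.*

*(iv) In some bicausal coordinates $(\tilde x_1,\tilde x_2)\in\mathbb R^p\times\mathbb R^{n-p}$ we have $\mathrm d\lambda=L_1\mathrm d\tilde x_1+L_2\mathrm d\tilde x_2$, where $L_1$ is unimodular and, if $p<n$, $L_2\not\equiv0$.*

*When these conditions hold, $\theta$ can be chosen to depend only on $\mathbf x_{[r]}$.*

**Remark 1.** The inverse in (ii) cannot be required to be global. The function $\lambda=x_1^2$ satisfies (iii). Since $\mathrm dx_1=\mathrm d\lambda/(2x_1)$, a global meromorphic inverse would express $x_1$ as a function of $x_1^2$ alone.

*Proof of Theorem 1.* (i)⇒(iii): Let $T$ be a matrix over $\mathcal K(\delta]$ whose columns generate the right-annihilator; finitely many columns suffice by (R2). We claim that the map $\omega\mapsto\omega T$ on $\mathcal M$ has kernel $\mathcal L$.

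The kernel clearly contains $\mathcal L$. Suppose that $\omega T=0$. Clearing right denominators shows that $\omega\tau=0$ for every $\tau\in\mathcal Q^n$ with $L\tau=0$. Hence $\omega$ is a left $\mathcal Q$-combination of the rows of $L$, so $\alpha\omega=\beta L$ over $\mathcal K^*(\delta]$ with $\alpha\ne0$. Left multiplication by a large power of $\delta$ removes all forward shifts from $\alpha$ and $\beta$. Closedness now gives $\omega\in\mathcal L$.

Thus $\mathcal M/\mathcal L$ embeds in a free module and is free by (R1). So there is a linear projection $\pi$ of $\mathcal M$ onto $\mathcal L$. Writing $\pi(\mathrm dx)=G\,\mathrm d\lambda$, we get
$$LGL=L.\tag{3}$$
So far we have not used the independence of the rows of $L$. It turns (3) into $LG=\mathrm I_p$.

(iii)⇒(i): Put $\Pi=\mathrm I_n-L^\dagger L$. Then $L\Pi=0$, and $L\tau=0$ implies $\tau=\Pi\tau$. So the columns of $\Pi$, which are causal, generate the right-annihilator. If $\alpha\omega\in\mathcal L$ with $\alpha\neq0$, then $\alpha\omega\Pi=0$. Hence $\omega\Pi=0$ and $\omega=\omega L^\dagger L\in\mathcal L$.

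(ii)⇒(iv): Take $\tilde x_1=\lambda-E\theta$ and $\tilde x_2=\theta$, where $E$ is a constant matrix, nonzero if $p<n$. Then $L_1=\mathrm I_p$ and $L_2=E$.

(iv)⇒(iii): If $\mathrm d\tilde x=\Psi\,\mathrm dx$, then $L=[L_1\ \ L_2]\Psi$, so $\Psi^{-1}\begin{bmatrix}L_1^{-1}\\0\end{bmatrix}$ is a right-inverse of $L$. If its coefficients are only generically analytic, Remark 2 gives one over $\mathcal K(\delta]$.

The main implication, (iii)⇒(ii), is proved in Section IV. ∎

**Remark 2.** The following step is needed only because, unlike [1], we distinguish generically analytic functions from elements of $\mathcal K$.

Write $L=\sum_jL^j\delta^j$ and $B=\sum_{i\le N}B^i\delta^i$, and put $v_i=B^i(+i)$. Shifting the coefficient of $\delta^k$ forward $k$ times, we see that $LB=\mathrm I_p$ says that $\sum_iL^{k-i}(+k)\,v_i$ is $\mathrm I_p$ for $k=0$ and zero for $k>0$. This is a finite linear system with meromorphic coefficients. List the scalar variables involved as $s_1,\dots,s_m$, in order of increasing time. Causality of $B$ restricts each unknown to an initial segment of this list.

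Such a system has a meromorphic solution whenever it has an analytic one on a box. This is trivial for $m=0$. For $m>0$, remove by Gaussian elimination the unknowns that may depend on $s_m$, and clear denominators. The remaining unknowns do not depend on $s_m$, so the remaining equations are equivalent to their Taylor coefficients in $s_m$ at a value in the box. Finitely many of these span the rest, and they form a system of the same kind in $s_1,\dots,s_{m-1}$. Induction and back-substitution finish the argument.

**Remark 3.** Requiring a causal *basis* of the annihilator in (i) changes nothing. By (R1), the module $\mathcal M\Pi$ has a basis, given by the rows of a matrix $S$. Write $\Pi=TS$. Then $S\Pi=S$ gives $ST=\mathrm I$ and $T=\Pi T$, so the columns of $T$ are such a basis.

The argument of Section IV also handles dependent differentials, for which [1] appeals to [6].

**Proposition 1.** *Let $\lambda\in\mathcal K^s$, and suppose that the module generated by $\mathrm d\lambda_1,\dots,\mathrm d\lambda_s$ has dimension $p$ and satisfies* **(C)**. *Then there are bicausal coordinates $(u,\theta)\in\mathbb R^p\times\mathbb R^{n-p}$ and polynomial matrices $A$ and $C$ such that, generically, $\mathrm d\lambda=A\,\mathrm du$ and $\mathrm du=C\,\mathrm d\lambda$.*

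**Corollary 1** (implicit function theorem, cf. [1, Corollary 1]). *Under the assumptions of Proposition 1, there are bicausal coordinates $(\tilde x_1,\tilde x_2)\in\mathbb R^p\times\mathbb R^{n-p}$ such that, near each generic point, the equations $\lambda=0$ and their delays imply $\tilde x_1=\eta(\tilde x_2)$ for some function $\eta$. If $s=p$, a single $\eta$ works wherever the coordinates are defined.*

*Proof.* If $s=p$, take the coordinates used in (ii)⇒(iv). Then $\lambda=0$ reads $\tilde x_1=-E\tilde x_2$.

In general, $\mathrm du=C\,\mathrm d\lambda$ and the rank theorem make $u$ a function of $\lambda$ and finitely many of its delays near a generic point. There the equations allow at most one value $c$ of $u$. With $\tilde x_1=u-E\theta$ and $\tilde x_2=\theta$, they imply $\tilde x_1=c-E\tilde x_2$. ∎

## IV. An Exchange Argument for Constructing the Coordinates

Fix $r\ge0$ and a matrix $P$ over $\mathcal K(\delta]$ with $n$ rows. A *local function* is an analytic function of $\mathbf x_{[r]}$ on a nonempty connected open set. Its *weight* is
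$$w(f)=\deg(\mathrm df\,P)\in\{-1,0,1,\dots\}.$$
By the identity theorem, shrinking the domain does not change the weight.

A *frame* is a tuple $y$ of $n$ local functions with $\partial y/\partial x$ invertible on their common domain. An *exchange* replaces one component by a function of smaller weight so that the result is again a frame, possibly on a smaller domain. A frame is *reduced* if it admits no exchange. Weights are bounded below, so every frame becomes reduced after finitely many exchanges. Components of weight $-1$ are never exchanged.

**Lemma 1.** *Let $y$ be a reduced frame and $f$ a local function with $w(f)\ge0$, both defined at a point $a$. Then there are real numbers $c_i$ and a local function $g$, defined at $\sigma a$, such that $w(g)<w(f)$ and*
$$\mathrm df=\sum_{i:\ w(y_i)\le w(f)}c_i\,\mathrm dy_i+\delta\,\mathrm dg\qquad\text{at the point }a.\tag{4}$$

We first show how the lemma completes the theorem.

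*Proof of Theorem 1, (iii)⇒(ii).* Take $P=\mathrm I_n-L^\dagger L$. Then $w(g)=-1$ means that $\mathrm dg=(\mathrm dg\,L^\dagger)\,\mathrm d\lambda$. In particular, $w(\lambda_k)=-1$ for every $k$.

The terms of degree zero in $LL^\dagger=\mathrm I_p$ show that $\partial\lambda/\partial x$ has rank $p$. So $\lambda$ and $n-p$ of the $x_i$ form a frame near each generic point. By reducing it, we find a reduced frame $(\lambda,\theta)$ inside any nonempty open subset of $\mathbb R^{n(r+1)}$. A maximal family of such frames with disjoint domains therefore defines $y=(\lambda,\theta)$ on an open dense set.

Let $m=\deg P+1+r+\deg L^\dagger$. At a generic point $a$, both $y$ and the coefficients of $L^\dagger$ are defined and analytic at $a,\sigma a,\dots,\sigma^ma$. Apply Lemma 1 to $f=x_i$ at $a$, then to the resulting function at $\sigma a$, and so on. After at most $\deg P+1$ steps we reach a function $g$ of weight $-1$. Its differential is a combination of the $\mathrm d\lambda(-j)$ with $j\le r+\deg L^\dagger$.

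Substituting back in (4), we find that $\mathrm dx_i$ is, at $a$, a combination of the $\mathrm dy(-j)$ with $j\le m$. By (2) and Cramer's rule, the coefficients are unique and analytic in $a$. Thus $\mathrm dx=B\,\mathrm dy$ for a polynomial matrix $B$, and $y$ is bicausal. ∎

*Proof of Lemma 1.* Put $\xi=\mathbf x_{[1,r]}$. By the inverse function theorem, $(y,\xi)$ are coordinates near $a$. On a box in these coordinates, write $f=F(y,\xi)$, so that
$$\mathrm df=\sum_i\frac{\partial F}{\partial y_i}\,\mathrm dy_i+\omega,\qquad \omega=\sum_{j=1}^r\frac{\partial F}{\partial x(-j)}(y,\xi)\,\mathrm dx(-j).\tag{5}$$

Replacing $y_i$ by $f$ multiplies $\det(\partial y/\partial x)$ by $\partial F/\partial y_i$. If this derivative is not identically zero, the result is a frame on a smaller domain. Since $y$ is reduced, we then have $w(y_i)\le w(f)$. So only such indices contribute to (5), and therefore
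$$\omega P=\sum_{j=1}^r\frac{\partial F}{\partial x(-j)}(y,\xi)\,\delta^jP\quad\text{has degree at most }w(f).\tag{6}$$

For $j\ge1$, the coefficients of $\delta^jP$ involve only delayed variables. The vanishing of the higher coefficients in (6) is thus an identity in the independent variables $y,x(-1),x(-2),\dots$, in which $y$ enters only through $F$. It remains true when $y$ is set equal to the constant $y(a)$. Define
$$g=F\big(y(a),\mathbf x_{[0,r-1]}\big).$$
This is a local function defined at $\sigma a$, and $\delta\,\mathrm dg$ is exactly $\omega$ with $y$ set equal to $y(a)$. Hence $\deg(\delta\,\mathrm dg\,P)\le w(f)$, which gives $w(g)<w(f)$. Finally, $\delta\,\mathrm dg=\omega$ at $a$, so (5) gives (4). ∎

*Proof of Proposition 1.* Let $\lambda=\lambda(\mathbf x_{[r]})$ and $\mathrm d\lambda=L\,\mathrm dx$. Take $G$ as in (3), and put
$$P=\big[\,\mathrm I_n\ \ \ (\mathrm I_n-GL)\delta^{r+1}\,\big].$$
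Now $w(f)=-1$ means that $\mathrm df=0$, and $w(f)\le r$ means that $\mathrm df=(\mathrm df\,G)\,\mathrm d\lambda$. In particular, $w(\lambda_k)\le r$.

Starting from the frame $x$, choose reduced frames $y$ on disjoint domains with dense union, as above. On each domain, write $y=(u,\theta)$, where $u$ collects the components of weight at most $r$. Then $\mathrm du=(\mathrm du\,G)\,\mathrm d\lambda$. This relation and (4), applied to the nonconstant $\lambda_k$, show that $\partial u/\partial x$ and $\partial\lambda/\partial x$ generically have the same row space. So $u$ has the same number $q=\operatorname{rank}_{\mathcal K}\partial\lambda/\partial x$ of components on every domain.

As before, iterating Lemma 1 from the $x_i$ shows that $y$ is bicausal. Iterating it from the $\lambda_k$ involves only weights at most $r$, and gives $\mathrm d\lambda=A\,\mathrm du$ with $\deg A\le r$.

It remains to see that $q=p$. Some $q$ of the $\mathrm d\lambda_k$ have independent terms of degree zero, so they are independent over $\mathcal K(\delta]$, and $q\le p$. Conversely, take $p$ independent forms $\mathrm d\lambda_k$. Their delays of order less than $N$ are $pN$ generically independent covectors in the span of the $\mathrm du(-j)$, $j<N+r$. Hence $pN\le q(N+r)$ for all $N$, and $p\le q$. ∎

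**Example 1.** 1) The substitution in Lemma 1 finds the complement $z=x_1x_2(-1)$ of the function (1). In the frame $(\lambda,x_2)$ we have
$$x_1=\frac{\lambda-x_2z(-1)}{x_2(-1)}.$$
Setting $(\lambda,x_2)=(0,1)$ and removing one delay gives $-z/x_2=z(-1)-\lambda/x_2$. Doing so again gives $z$. With $P=\mathrm I_2-L^\dagger L$, the identity $\lambda=z+x_2z(-1)$ yields
$$z(-1)\,\mathrm dx_2\,P=-(1+x_2\delta)\,\mathrm dz\,P.$$
Hence $w(z)<w(x_2)$, and one exchange produces the bicausal pair $(\lambda,z)$.

2) Reductions that involve only two coordinates at a time do not always suffice. Let $z_1=x_1+x_3$, $z_2=x_2+x_3$ and
$$\lambda=x_3+z_1z_1(-1)+z_2z_2(-1).$$
Then $(\lambda,z_1,z_2)$ is bicausal, and $L=[\alpha_1,\ \alpha_2,\ 1+\alpha_1+\alpha_2]$ with $\alpha_i=z_i(-1)+z_i\delta$. The three entries have degree one, with leading coefficients $z_1$, $z_2$ and $z_1+z_2$. No ratio of two of these remains causal after a forward shift. So the permutation sought in line 6 of Algorithm 1 in the arXiv version of [1] does not exist, and that algorithm returns NO although (ii) holds. Theorem 1 is not affected.

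## V. Conclusions and Perspectives

Away from singularities, the bicausal completion theorem and the resulting implicit function theorem follow from one exchange lemma. Under condition (iii), any reduced frame containing $\lambda$ is a completion, and it needs no larger delay than $\lambda$ itself.

Two questions are not addressed here. The proof bounds the number of exchanges but gives no procedure for testing condition **(C)**. It also says nothing about solutions of $\lambda=0$ that lie in the singular set, which matter in applications to delayed differential-algebraic equations.
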